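# Spurious Detectability Certificates for Runge–Kutta Discretizations of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detectability of a continuous-time plant is often checked by solving linear matrix inequalities (LMIs) for a discretized model. We ask what this test says about the plant. Consider systems with linear output whose model passes the test on a convex set for every small sampling period $\tau$. Call a method *sound* if indistinguishable plant trajectories, with bounded speed and staying away from the boundary of that set, must then converge to each other. We prove that a consistent irreducible Runge–Kutta method is sound if and only if it is a one-stage $\theta$-method with $\theta\le1/2$. Thus Euler's method is the only sound explicit one. With two or more stages, any $C^1$ Lipschitz plant has an extension whose output carries no information about the plant, but whose model passes the test. For smooth systems without inputs and a fixed certified decay rate, a bounded undetected error forces a condition number of the Lyapunov matrix to grow at least like $\tau^{-2\max\{p,3\}}$, where $p$ is the order of the method. An example attains this rate for the explicit midpoint and classical fourth-order methods.

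## I. Introduction

A digital state estimator is usually built from an approximate discrete-time (ADT) model of a continuous-time (CT) plant, and it is this model whose detectability is checked. The standard notion is incremental input/output-to-state stability (i-IOSS) [1], [2]. It can be certified by LMIs on the Jacobians of the system, both in discrete time (DT) [3] and in continuous time [4].

Siriya, Schiller, Lopez, and Müller [5] connected the two tests. For Lipschitz systems and schemes with consistent linearizations, they proved that the CT LMIs imply the DT LMIs for all small sampling periods. They applied this to Euler's method and to the explicit midpoint method (RK2). Their theorem leads from the plant to the model, whereas someone who tests only the model needs the opposite direction. *If the DT LMIs are feasible for every small sampling period, is the plant detectable?*

Existing transfer results do not settle this. The observer framework of [6] and the stability equivalences of [7] use bounds that are uniform in the sampling period, while an LMI solver returns a new Lyapunov matrix for each period. The preservation of observer contraction under trapezoidal integration [8] again leads from continuous to discrete time.

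There are also known reasons for doubt. Runge–Kutta (RK) methods preserve linear foliations but generally not curved ones [9]. Breaking a symmetry can make a model observable [10], and linearization errors create spurious observability in extended Kalman filters [11]. A question similar in spirit, which RK methods create spurious equilibria, is treated in [12]. These works do not decide whether a truncation error can satisfy an LMI with a constant Lyapunov matrix on an entire convex set, or for which methods. We know of no earlier answer, and contribute the following.

First, we classify the consistent irreducible RK methods for which the DT test implies a weak form of detectability of the plant. They are the one-stage methods with parameter at most $1/2$. The two methods of [5] therefore lie on opposite sides.

Second, for each such RK method with two or more stages, we extend an arbitrary $C^1$ Lipschitz plant so that its ADT model passes the test, although the CT output is decoupled from the plant.

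Third, for smooth systems without inputs and a fixed certified decay rate, we bound from below how ill-conditioned a false certificate must be. An example shows that the exponent is sharp for RK2 and the classical fourth-order method (RK4).

*Notation.* We write $|x|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, $\mathrm i$ for the imaginary unit, and $\otimes$ for the Kronecker product. Complex and matrix-valued states are regarded as real vectors. The rooted tree with one vertex is $\bullet$, the tree with branches $T_1,\dots,T_k$ at its root is $[T_1,\dots,T_k]$, and $|T|$ is the number of vertices. The letter $c$ without a subscript denotes a positive constant that may change between occurrences.

## II. Problem Setup

We introduce the plant and its models, recall the LMIs, and then formalize the question. The CT system is
$$\dot x=f(x,u,d),\qquad y=Cx+Du, \tag{1}$$
where $x\in\mathbb R^n$, the input $u$ is unknown, the input $d$ is known, and $f$ is $C^1$. Put $A=\partial_xf$ and $B=\partial_uf$.

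An $s$-stage RK method with real coefficients $a_{jl},b_l$ and nodes $c_j=\sum_la_{jl}$ gives the ADT model $x^+=F_\tau(x,u,d)$, with the same output, where
$$x_j=x+\tau\sum_la_{jl}f(x_l,u,d),\qquad F_\tau(x,u,d)=x+\tau\sum_lb_lf(x_l,u,d). \tag{2}$$
We call $\tau>0$ *admissible* if the stage equations always have a unique solution, which is $C^1$ in $(x,u)$. For explicit methods every $\tau$ is admissible. Put $\tilde A_\tau=\partial_xF_\tau$ and $\tilde B_\tau=\partial_uF_\tau$.

The elementary weights of the stages are
$$\phi_j(\bullet)=c_j,\qquad \phi_j([T_1,\dots,T_k])=\sum_la_{jl}\,\phi_l(T_1)\cdots\phi_l(T_k).$$

**Assumption 1.** The method is consistent, meaning $\sum_lb_l=1$, and irreducible in the following sense.

- (a) For $j\ne l$ there is a tree $T$ with $\phi_j(T)\ne\phi_l(T)$.
- (b) No proper subset $\Omega$ of the stages contains all $j$ with $b_j\ne0$ and satisfies $a_{jl}=0$ for all $j\in\Omega$, $l\notin\Omega$.

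**Remark 1.** Irreducibility only removes redundant stages. If (b) fails, the stages outside $\Omega$ can be deleted. For (a), group together stages with equal weights. The unital subalgebra of $\mathbb R^s$ generated by the vectors $\phi(T)$ consists of the vectors that are constant on each group. It is invariant under $(a_{jl})$, so each group can be merged into one stage.

**Definition 1 (LMI conditions [3]–[5]).** Let $P,Q,R$ be positive definite. The *CT LMI conditions* hold on $\mathcal X\times\mathcal U\times\mathcal D$ with $\kappa>0$ if, at every point of this set and for all vectors $e,\delta$,
$$2e^\top P(Ae+B\delta)\le-\kappa|e|_P^2+|\delta|_Q^2+|Ce+D\delta|_R^2. \tag{3}$$
The *DT LMI conditions* hold with $\eta\in[0,1)$ if, likewise,
$$|\tilde A_\tau e+\tilde B_\tau\delta|_P^2\le\eta|e|_P^2+|\delta|_Q^2+|Ce+D\delta|_R^2. \tag{4}$$
We then call $(P,Q,R,\eta)$ a *certificate* for $\tau$.

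On convex sets, a certificate makes $|x-\tilde x|_P^2$ an i-IOSS Lyapunov function of the ADT model [3]. We need only a special case, which follows by integrating (4) along a segment. If $\mathcal X$ is convex, $x,\tilde x\in\mathcal X$, and $C(x-\tilde x)=0$, then
$$|F_\tau(x,u,d)-F_\tau(\tilde x,u,d)|_P^2\le\eta|x-\tilde x|_P^2\qquad\text{for }(u,d)\in\mathcal U\times\mathcal D. \tag{5}$$

**Definition 2 (Weak detectability).** An *indistinguishable pair* consists of two solutions $x,\tilde x$ of (1) on $[0,\infty)$ with the same output and the same measurable inputs in $\mathcal U\times\mathcal D$. Both must have bounded velocity and stay at a distance bounded away from zero from the complement of $\mathcal X$. The system is *weakly detectable* on $\mathcal X\times\mathcal U\times\mathcal D$ if $x(t)-\tilde x(t)\to0$ for every such pair.

**Definition 3 (Soundness).** An RK method is *sound* if the following holds for every system (1) and every set $\mathcal X\times\mathcal U\times\mathcal D$ with $\mathcal X$ convex. Whenever all sufficiently small $\tau$ are admissible and have a certificate on this set, the system is weakly detectable on it.

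Both i-IOSS and (3) imply weak detectability on convex sets. An unsound method therefore guarantees neither.

## III. Results

Sec. III-A classifies the sound methods. Sec. III-B gives the construction that rules out all multi-stage methods, and Sec. III-C quantifies how false certificates degenerate. The proofs are in the appendix.

### A. Classification of sound methods

A consistent one-stage method with $\theta=a_{11}$ reads
$$x^+=x+\tau f\big((1-\theta)x+\theta x^+,u,d\big).$$
Euler's method has $\theta=0$, and the implicit midpoint rule has $\theta=1/2$.

**Theorem 1.** *Under Ass. 1, an RK method is sound if and only if $s=1$ and $\theta\le1/2$. For these methods, a certificate $(P,Q,R,\eta)$ for a single admissible $\tau$, with $\mathcal X$ convex, has the following consequences.*

1. *Every indistinguishable pair with $x-\theta\tau\dot x\in\mathcal X$ and $\tilde x-\theta\tau\dot{\tilde x}\in\mathcal X$ for almost all $t$ satisfies*
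$$|x(t)-\tilde x(t)|_P^2\le e^{-\kappa t}|x(0)-\tilde x(0)|_P^2,\qquad \kappa=\frac{1-\eta}{\tau(1-\theta+\eta\theta)}.$$
2. *If $\theta=0$, the CT LMI conditions hold with $(P,Q/\tau,R/\tau)$ and $\kappa=(1-\eta)/\tau$.*

**Corollary 1.** *Under Ass. 1, Euler's method is the only sound explicit method. The implicit midpoint rule is the only sound method of order two, and no method of higher order is sound.*

**Remark 2.** The failure for $\theta>1/2$ is the familiar effect of numerical damping. The substantial case is $s\ge2$. It includes RK2, RK4, the trapezoidal rule, and even two Euler half-steps per sampling period.

### B. Spurious certificates for multi-stage methods

**Theorem 2.** *Let Ass. 1 hold with $s\ge2$. Let $\dot\xi=\psi(\xi,u,d)$ be any plant with $\psi\in C^1$ and $\partial_\xi\psi$ bounded. It can be extended by states $w,y$, which do not act on $\xi$, to a system (1) with state $(\xi,w,y)$ and output $y$. One component of $y$ is a clock $\vartheta$ with $\dot\vartheta=1$, and the following hold.*

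1. *After a smooth global change of coordinates $(\xi,w,y)\mapsto(\xi,\bar w,y)$, the pair $(\bar w,y)$ obeys an autonomous equation that contains none of $\xi,u,d$. If $\bar w(0)=0$, $y(0)=0$, and $\xi$ is bounded, then all states except $\vartheta$ are bounded.*
2. *Let $\mathcal U,\mathcal D$ be compact. Let $\mathcal X$ be the set where $\vartheta$ is arbitrary and the other states lie in a given closed ball. Then every sufficiently small $\tau$ is admissible and has a certificate on $\mathcal X\times\mathcal U\times\mathcal D$ with $\eta=O(\tau^2)$.*

Thus every plant trajectory is compatible with the same output signal, yet the model is certified with a factor close to zero.

**Remark 3.** Near $\mathcal X$, the extension has bounded and uniformly continuous Jacobians, and its stages are $x+O(\tau)$ in $C^1$. It therefore meets the Lipschitz and consistency hypotheses of [5, Thm. 1]. So the converse of that theorem fails for every multi-stage method satisfying Ass. 1.

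The construction turns the truncation error into a sensor. A nonlinear first integral is constant along solutions, but its values at the stages differ by amounts that depend on $\xi$. Single and double integrators weight the stages differently, so a combination of their outputs isolates these differences.

Because $P$ is constant, this combination must not depend on the state. We achieve this with a driving system on which every stage acts as a constant matrix. It is built from Butcher's composition law [13] and the affine equivariance of RK methods.

**Lemma 1.** *Under Ass. 1, there are a system $\dot z=Z(z)$, with $z=(\vartheta,\zeta)$, $\dot\vartheta=1$, and $\zeta$ a complex vector, and an invertible matrix function $\pi(z)$, with the following properties.*

1. *The entries of $Z,\pi,\pi^{-1}$ are polynomials in $e^{\pm\mathrm i\vartheta}$ and $\zeta$. Along every solution, $\zeta$ is bounded and $\frac{d}{dt}\pi(z)=\pi(z)Y_0$ for a constant matrix $Y_0$.*
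2. *The stages $z_l$ starting from $z$ are unique and smooth for every $\tau$, and $\pi(z_l)=\pi(z)S_l(\tau)$. The matrices $S_l^{\pm1}$ are entire in $\tau$ and independent of $z$, with $S_l(0)=I$.*
3. *For small $\tau>0$, the $S_l$ are pairwise distinct, and the distinct matrices among the $S_j^{-1}S_l$ are linearly independent.*

Put $H_l=\sum_jb_ja_{jl}S_j^{-1}S_l$. Choose a matrix position, and let $m_l$ be the entry of $H_l$ in that position. For $\nu\in\mathbb R$ define
$$\Theta_l=e^{\mathrm i\nu\tau c_l}S_l,\qquad Y=Y_0+\mathrm i\nu I,\qquad M=\sum_lm_l\Theta_l^{-1},\qquad G=\sum_lb_l\Theta_l^{-1}.$$
Since $G=I$ at $\tau=0$, the following matrices are analytic near $\tau=0$:
$$W_l=m_lI-b_lMG^{-1},\qquad E=\sum_{l,j}a_{lj}W_l\Theta_l^{-1}\Theta_j,\qquad N(\tau)=\tau EY-\sum_lW_l. \tag{6}$$
By construction,
$$\sum_lW_l\Theta_l^{-1}=0. \tag{7}$$
Identity (7) will cancel the true signal, and $N$ will be the gain of the spurious sensor.

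**Lemma 2.** *Under Ass. 1 with $s\ge2$, the position and $\nu$ can be chosen so that $N$ is not identically zero near $\tau=0$.*

### C. Conditioning of spurious certificates

The certificates in [5] use one matrix $P$ for all small $\tau$ and retain a fixed decay rate per unit time. To measure how far a false certificate must be from this situation, define, for $\ker C\ne\{0\}$,
$$\chi(P)=\frac{\lambda_{\max}(P)}{\min\{e^\top Pe:\ Ce=0,\ |e|=1\}}.$$
This is at most the usual condition number of $P$.

**Theorem 3.** *Consider an RK method of order $p\ge1$, put $\bar p=\max\{p,3\}$, and let (1) have no inputs. Let $\mathcal X$ be convex, and let $f$ and its derivatives up to order $\bar p+1$ be continuous and bounded within a fixed positive distance of $\mathcal X$. Suppose some indistinguishable pair has a bounded difference that does not tend to zero. Then for each $\kappa>0$ there are $c,\tau_0>0$ such that every certificate for an admissible $\tau<\tau_0$ with $\eta\le1-\kappa\tau$ satisfies*
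$$\chi(P)\ge c\,\tau^{-2\bar p}.$$

**Remark 4.** Under these regularity assumptions, certificates with $\eta\le1-\kappa\tau$ and $\chi(P)=o(\tau^{-2\bar p})$ along a sequence $\tau\to0$ exclude such pairs, even for an unsound method. The size of the local error alone gives the exponent $2p$. The improvement for $p\le2$ comes from the structure of the error terms of orders two and three.

## IV. Example

The general construction has many states, but RK2 and RK4 need only a small system. With $\vartheta,\xi\in\mathbb R$ and $w,v_0,v_1,v_2\in\mathbb C$, consider
$$\begin{aligned}&\dot\vartheta=1,\qquad\dot\xi=0,\qquad\dot w=\mathrm ie^{\mathrm i\vartheta}\xi,\\ &\dot v_0=w-e^{\mathrm i\vartheta}\xi,\qquad\dot v_1=g:=e^{-\mathrm i\vartheta}w-\xi,\qquad\dot v_2=v_1,\end{aligned} \tag{8}$$
with output $y=(\vartheta,v_0,v_1,v_2)$. Let $\mathcal X$ leave $\vartheta$ free and confine the other states to a centered ball of radius at least $2$. The solutions with $\vartheta=t$, $w=e^{\mathrm it}\xi$, and $v_0=v_1=v_2=0$, for $\xi=0$ and $\xi=1$, form an indistinguishable pair at constant distance. Hence (8) is not weakly detectable, and Thm. 3 applies.

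The stage values of $g$ are $g_l=e^{-\mathrm i\tau c_l}g+\Delta_l\xi$, where
$$\Delta_l=e^{-\mathrm i\tau c_l}\Big(1+\mathrm i\tau\sum_ja_{lj}e^{\mathrm i\tau c_j}\Big)-1.$$
With $\hat b_l=\sum_jb_ja_{jl}$, one step gives
$$v_1^+=v_1+\tau\sum_lb_lg_l,\qquad v_2^+=v_2+\tau v_1+\tau^2\sum_l\hat b_lg_l.$$
Eliminating $g$ yields
$$\frac{v_2^+-v_2-\tau v_1}{\tau^2}-\mu\,\frac{v_1^+-v_1}{\tau}=n_0(\tau)\,\xi, \tag{9}$$
where
$$\mu=\frac{\sum_l\hat b_le^{-\mathrm i\tau c_l}}{\sum_lb_le^{-\mathrm i\tau c_l}},\qquad n_0(\tau)=\sum_l(\hat b_l-\mu b_l)\Delta_l.$$

Put $h=\mathrm i\tau/2$. For RK2, $b=(0,1)$ and $\hat b=(\tfrac12,0)$, so
$$n_0=\tfrac12(e^h-1-h)=-\tau^2/16+O(\tau^3).$$
This is nonzero for every $\tau>0$, because $|1+h|>|e^h|$.

For RK4, $b=\frac16(1,2,2,1)$, $\hat b=\frac16(1,1,1,0)$, and
$$\Delta=\Big(0,\ -\frac{h^2}2+\frac{h^3}3,\ \frac{h^2}2-\frac{h^3}6,\ -\frac{h^3}3\Big)+O(h^4).$$
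Hence $n_0=h^3/36+O(h^4)$.

In both models, two consecutive outputs determine $\xi$ exactly when $\tau$ is small. This leads to certificates.

**Proposition 1.** *For (8) on $\mathcal X$, the following hold.*

1. *The RK2 model has a certificate for every $\tau>0$ and every $\eta\in(0,1)$.*
2. *For every $\kappa>0$ and all small $\tau$, the RK2 and RK4 models have certificates with $\eta=1-\kappa\tau$, and with $\chi(P)=O(\tau^{-6})$ and $\chi(P)=O(\tau^{-8})$, respectively.*

The exponent in Thm. 3 is therefore sharp for both methods.

## V. Conclusion

We determined the consistent irreducible RK methods for which the DT LMI test implies weak detectability of a plant with linear output. Only the one-stage methods with $\theta\le1/2$ qualify, and a certificate for Euler's method is already a CT certificate. With two or more stages, the truncation error can act as a sensor that the plant does not have. This gives a reason to verify the CT LMIs beyond the computational savings reported in [5].

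Our systems are constructed for the purpose, and we make no claim about how often false certificates arise in applications. The sharp exponent in Thm. 3 for general methods and the corresponding question for multistep schemes remain open.

## Appendix

We first record a standard Finsler-type argument.

**Lemma 3.** *Let $D=0$, and let $\tilde A_\tau,\tilde B_\tau$ be bounded on a set. Suppose that $|\tilde A_\tau e|_P^2\le\eta_0|e|_P^2$ there for all $e\in\ker C$. Then for each $\eta\in(\eta_0,1)$ there are $Q,R$ such that $(P,Q,R,\eta)$ is a certificate on that set.*

*Proof.* Write $e=e_0+e_1$ with $Ce_0=0$ and $|e_1|\le c|Ce|$. Then
$$|\tilde A_\tau e+\tilde B_\tau\delta|_P\le\sqrt{\eta_0}\,|e|_P+c(|Ce|+|\delta|).$$
Squaring and applying Young's inequality gives (4), with $Q$ and $R$ large multiples of the identity. ∎

### Proof of Thm. 1 and Cor. 1

*Case $s=1$, $\theta\le1/2$.* Take a pair as in statement 1 and put $e=x-\tilde x$. For almost every $t$, the step from $x-\theta\tau\dot x$ has $x$ as its unique stage, and so ends at $x+(1-\theta)\tau\dot x$. The same holds for $\tilde x$. Since $Ce\equiv0$, also $C\dot e=0$ almost everywhere, and (5) gives
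$$|e+(1-\theta)\tau\dot e|_P^2\le\eta\,|e-\theta\tau\dot e|_P^2.$$
Expanding and using $(1-\theta)^2\ge\eta\theta^2$, we obtain
$$\tau(1-\theta+\eta\theta)\frac{d}{dt}|e|_P^2\le-(1-\eta)|e|_P^2.$$
As $1-\theta+\eta\theta\ge1/2$, statement 1 follows. Every indistinguishable pair meets its hypothesis for small $\tau$, so the method is sound.

For $\theta=0$, the left side of (4) is at least $|e|_P^2+2\tau e^\top P(Ae+B\delta)$. This proves statement 2.

*Case $s=1$, $\theta>1/2$.* Take $\dot x=\mathrm ix$ on $\mathcal X=\mathbb C$ with $y=0$. Every $\tau$ is admissible, and (4) holds with $P=I$ and
$$\eta=\frac{1+(1-\theta)^2\tau^2}{1+\theta^2\tau^2}<1.$$
The solutions $0$ and $e^{\mathrm it}$ violate weak detectability.

*Case $s\ge2$.* Apply Thm. 2 to the scalar plant $\dot\xi=0$. The solutions with $\bar w(0)=0$, $y(0)=0$, and $\xi=0$ or $\xi=1$ have the same output. Their states other than $\vartheta$ are bounded, and so are their velocities, by (10) below and Lem. 1. For a large enough ball they form an indistinguishable pair that does not converge.

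Cor. 1 follows because a one-stage method is explicit only for $\theta=0$, has order two for $\theta=1/2$, and has order one otherwise. ∎

### Proof of Lem. 1

By Ass. 1(a), the stages are separated by the weights of trees with at most some number of vertices. Let $\mathcal T$ be the set of all these trees. For $\zeta,\sigma\in\mathbb C^{\mathcal T}$ define
$$(\zeta*\sigma)_T=\zeta_T+\sum_{T_0}\sigma_{T_0}\prod_{T'\in T\setminus T_0}\zeta_{T'}.$$
Here $T_0$ runs through the connected vertex sets of $T$ containing the root, and $T\setminus T_0$ is the collection of rooted trees left after removing $T_0$. This is the product of the Butcher group, and it is associative [13], [14, Sec. III.1].

Write $\hat\sigma=(1,\sigma)$, and index the first entry by the empty tree, with $|\emptyset|=0$. Define $\Gamma(\zeta)$ by $\widehat{\zeta*\sigma}=\Gamma(\zeta)\hat\sigma$. This matrix is unipotent and triangular, its entries are polynomial in $\zeta$, and its first column is $\hat\zeta$. Associativity gives $\Gamma(\zeta*\sigma)=\Gamma(\zeta)\Gamma(\sigma)$.

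Let $\Lambda(\vartheta)$ multiply the entry with index $T$ by $e^{\mathrm i|T|\vartheta}$. Counting vertices gives $\Lambda(\vartheta)\Gamma(\sigma)\Lambda(-\vartheta)=\Gamma(\Lambda(\vartheta)\sigma)$. Set
$$\pi_0(z)=\Gamma(\zeta)\Lambda(\vartheta),\qquad z\circ z'=\big(\vartheta+\vartheta',\ \zeta*\Lambda(\vartheta)\zeta'\big).$$
Then $\pi_0(z\circ z')=\pi_0(z)\pi_0(z')$, $z\circ0=z$, and $\pi_0(0)=I$.

Define $Z$ by
$$\dot\vartheta=1,\qquad\dot\zeta_\bullet=e^{\mathrm i\vartheta},\qquad\dot\zeta_{[T_1,\dots,T_k]}=e^{\mathrm i\vartheta}\zeta_{T_1}\cdots\zeta_{T_k}.$$
By induction on $|T|$, each $\zeta_T(t)$ is a polynomial in $e^{\mathrm it}$, since its derivative is such a polynomial with no constant term. So $\zeta$ is bounded. The system is triangular, so its stages are unique, smooth, and entire in $\tau$.

The derivative of $\hat\zeta$ along $Z$ is the column of $\pi_0(z)$ with index $\bullet$. For fixed $z$, the map $z'\mapsto z\circ z'$ is affine: it shifts $\vartheta'$ and multiplies $\hat\zeta'$ by $\pi_0(z)$. By the product rule for $\pi_0$, it carries $Z$ to itself. It therefore maps solutions to solutions and stages to stages.

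Let $z^0(t)$ and $z_l^0(\tau)$ be the solution and the stages starting from $0$. Starting from $z$, we then have
$$\pi_0(z(t))=\pi_0(z)\pi_0(z^0(t)),\qquad\pi_0(z_l)=\pi_0(z)\pi_0(z_l^0(\tau)).$$
This proves properties 1 and 2 for $\pi_0$. By induction, the $T$-component of $z_l^0(\tau)$ is $\tau^{|T|}(\phi_l(T)+O(\tau))$. So the matrices $\pi_0(z_l^0(\tau))$ have distinct first columns for small $\tau>0$.

Finally, put $\pi=\bigoplus_{k=0}^{s^2}\pi_0^{\otimes k}$. The map $J\mapsto\bigoplus_kJ^{\otimes k}$ is injective and multiplicative, so the properties proved so far persist. Every polynomial of degree at most $s^2$ in the entries of $J$ is a linear functional of the image of $J$. By polynomial interpolation, the images of at most $s^2$ distinct matrices are linearly independent. This proves property 3. ∎

### Proof of Lem. 2

Suppose $N$ vanishes near $\tau=0$ for every position and every $\nu$. Since $\det(G)N$ extends to an entire function of $\tau$, it then vanishes for all $\tau$ and $\nu$.

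Fix $\tau>0$ so small that three conditions hold: property 3 of Lem. 1 applies; $G$ is invertible at $\nu=0$; and no matrix $S_j^{-1}S_l\ne I$ has finite order at most $s$. The last can be arranged because such a matrix would have a nontrivial root of unity of order at most $s$ as an eigenvalue, whereas $S_j^{-1}S_l\to I$.

We have
$$0=\det(G)N=\nu\,\mathrm i\tau\det(G)E+\det(G)\Big(\tau EY_0-\sum_lW_l\Big).$$
As functions of $\nu$, both $\det(G)E$ and $\det(G)W_l$ are finite sums of exponentials $e^{\mathrm i\lambda\nu}$ with constant coefficients. The functions $e^{\mathrm i\lambda\nu}$ and $\nu e^{\mathrm i\lambda\nu}$, $\lambda\in\mathbb R$, are linearly independent. Hence $\det(G)E=0$, and then $\det(G)\sum_lW_l=0$.

At $\nu=0$ this says $M=(\sum_jm_j)G$, that is,
$$\sum_l\Big(m_l-b_l\sum_jm_j\Big)S_l^{-1}=0.$$
The $S_l^{-1}$ are linearly independent, because the $S_l^{-1}S_1$ are. So $m_l=b_l\sum_jm_j$. This holds in every position, and with $H=\sum_jH_j$ we obtain
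$$\sum_jb_ja_{jl}S_j^{-1}S_l=b_lH\qquad\text{for all }l.$$

If $b_l=0$, linear independence gives $b_ja_{jl}=0$ for all $j$. Applying Ass. 1(b) to $\Omega=\{j:b_j\ne0\}$ shows that every $b_l$ is nonzero.

Suppose $a_{jl}\ne0$ for some $j\ne l$. Then $J=S_j^{-1}S_l\ne I$ has a nonzero coefficient in $H$. By linear independence, for each $l'$ there is a $j'$ with $J=S_{j'}^{-1}S_{l'}$. Thus right multiplication by $J^{-1}$ permutes $\{S_1,\dots,S_s\}$. It follows that $J$ has order at most $s$, contrary to the choice of $\tau$.

So $(a_{jl})$ is diagonal, and $H=a_{ll}I$ for every $l$. Then $(a_{jl})$ is a multiple of the identity, and all stages have the same weights. This contradicts Ass. 1(a), since $s\ge2$. ∎

### Proof of Thm. 2

*Step 1: the extension.* Choose the position and $\nu$ by Lem. 2, and put $\rho(z)=e^{\mathrm i\nu\vartheta}\pi(z)$ for $z=(\vartheta,\zeta)$. Choose an entry of $N$ that is not identically zero, and let $k$ be its order of vanishing at $\tau=0$.

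Introduce one clock $\vartheta$. For each scalar component of the plant, again denoted by $\xi$ and $\psi$, and each speed $\omega\in\{1,\dots,k+1\}$, add the following block, in which $z=(\omega\vartheta,\zeta)$:
$$\begin{aligned}\dot z&=\omega Z(z),&\dot w&=\rho(z)(\omega\xi Y+\psi I),\\ \dot v_0&=w-\xi\rho(z),&\dot v_1&=g:=\rho(z)^{-1}w-\xi I,\\ \dot v_2&=\pi(z)\otimes g,&\dot v_3&=(\pi(z)^{-1}\otimes I)\,v_2.\end{aligned} \tag{10}$$
The output $y$ consists of $\vartheta$ and the states $\zeta,v_0,\dots,v_3$ of all blocks.

Since $\frac d{dt}\rho(z)=\omega\rho(z)Y$, the matrix $\bar w=w-\xi\rho(z)$ is constant along solutions. Moreover $\dot v_0=\bar w$ and $g=\rho(z)^{-1}\bar w$. Together with Lem. 1, this proves statement 1.

*Step 2: the spurious sensor.* Since $\partial_\xi\psi$ is bounded, the stage equations for the plant have a unique $C^1$ solution for small $\tau$. The remaining equations are triangular, so small $\tau$ are admissible.

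Consider one block. Subscripts $j,l$ denote stage values, and all matrices from Sec. III-B are evaluated at $\omega\tau$. By Lem. 1, $\rho(z_l)=\rho(z)\Theta_l$, so
$$g_l=\Theta_l^{-1}\rho(z)^{-1}w+\tau\sum_ja_{lj}\Theta_l^{-1}\Theta_j(\omega\xi_jY+\psi_jI)-\xi_lI. \tag{11}$$
Write $\simeq$ for equality up to a smooth function of the current output $y$. Then
$$v_1^+\simeq\tau\sum_lb_lg_l,\qquad v_3^+\simeq\tau^2\sum_{j,l}b_ja_{jl}\,\big(\pi(z_j)^{-1}\pi(z_l)\big)\otimes g_l=\tau^2\sum_lH_l\otimes g_l.$$
Let $[v_3^+]$ be the block of $v_3^+$ in the chosen position, so that $[v_3^+]\simeq\tau^2\sum_lm_lg_l$. It follows that
$$\tau^{-2}[v_3^+]-\tau^{-1}MG^{-1}v_1^+\simeq\sum_lW_lg_l.$$
Insert (11). The term containing $w$ cancels by (7). Substituting $\xi_l=\xi+\tau\sum_ja_{lj}\psi_j$ and using (6), we get
$$\sum_lW_lg_l=N(\omega\tau)\,\xi+\tau\sum_jN_j(\omega\tau)\,\psi_j, \tag{12}$$
where the functions $N_j$ are analytic near $0$ and the same for all blocks.

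We now combine the speeds by Richardson extrapolation. Solve the Vandermonde system $\sum_\omega\gamma_\omega\omega^j=0$ for $0\le j<k$ and $\sum_\omega\gamma_\omega\omega^k=1$. Take the chosen entry of (12) and sum with the weights $\gamma_\omega$. The coefficient of $\xi$ has exact order $\tau^k$, and the coefficients of $\tau\psi_j$ are $O(\tau^k)$.

Divide by the coefficient of $\xi$, take real parts, and collect the components of the plant. This gives a real matrix $K_1$, depending only on $\tau$, such that
$$K_1y^+\simeq\xi+\tau\sum_j\beta_j(\tau)\,\psi(\xi_j,u,d),\qquad\beta_j(\tau)=O(1). \tag{13}$$

*Step 3: the certificate.* Let $w$ and $v_0$ now collect all blocks, and define $K_2y=v_0/\tau$. Since $\sum_lb_l=1$, the quantity $w^+-K_2y^+$ does not depend on $w$, and its derivative with respect to $\xi$ is $O(1)$.

For $e=(e_\xi,e_w,0)\in\ker C$, write $\tilde A_\tau e=(e_\xi^+,e_w^+,e_y^+)$. By (13) and the preceding observation,
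$$|e_\xi^+-K_1e_y^+|\le c\tau|e_\xi|,\qquad|e_w^+-K_2e_y^+|\le c|e_\xi|,\qquad|e_y^+|\le c\tau|e|. \tag{14}$$
These bounds are uniform on $\mathcal X\times\mathcal U\times\mathcal D$, because $\vartheta$ enters (10) only through exponentials of modulus one. For the same reason, $\tilde A_\tau$ and $\tilde B_\tau$ are bounded there.

For $\lambda,\varepsilon\in(0,1]$, define a positive definite matrix $P$ by
$$|(e_\xi,e_w,e_y)|_P^2=|e_\xi-\lambda K_1e_y|^2+\varepsilon|e_w-\lambda K_2e_y|^2+\varepsilon^2|e_y|^2. \tag{15}$$
On $\ker C$ this equals $|e_\xi|^2+\varepsilon|e_w|^2$. With $\lambda=1$ and $\varepsilon=\tau^2\le1$, the bounds (14) give $|\tilde A_\tau e|_P^2\le3c^2\tau^2|e|_P^2$ on $\ker C$. Lem. 3 now proves statement 2. ∎

### Proof of Thm. 3

In this proof, constants do not depend on $\tau$ or on the certificate. Let $\Phi_\tau$ be the exact flow. For small admissible $\tau$ and $x\in\mathcal X$, the contraction principle and uniqueness place the stages within $O(\tau)$ of $x$. Taylor expansion then gives, uniformly on $\mathcal X$,
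$$\tilde A_\tau=I+\tau A+O(\tau^2),\qquad F_\tau-\Phi_\tau=O(\tau^{p+1}), \tag{16}$$
$$F_\tau-\Phi_\tau=\alpha_1\tau^2f'f+\tau^3\big(\alpha_2f'f'f+\alpha_3f''(f,f)\big)+O(\tau^4), \tag{17}$$
where the $\alpha_j$ depend only on the method.

Let $e=x-\tilde x$ be the difference of the given pair, and let $V$ be the span of the limit points of $e(t)$ as $t\to\infty$. Then $\{0\}\ne V\subseteq\ker C$ and $\operatorname{dist}(e(t),V)\to0$. Given a certificate, put
$$L=\max_{v\in V,\,|v|=1}|v|_P,\qquad\bar L=\lambda_{\max}(P)^{1/2},\qquad\ell=\limsup_{t\to\infty}|e(t)|_P.$$
Since $V$ has a basis of limit points, $L\le c\ell$. Also $\chi(P)\ge(\bar L/L)^2$.

Put $r(t)=F_\tau(x(t))-F_\tau(\tilde x(t))-e(t+\tau)$. By (5),
$$|e(t+\tau)|_P\le(1-\kappa\tau/2)|e(t)|_P+|r(t)|_P.$$
Taking upper limits gives
$$\kappa\tau L\le c\limsup_{t\to\infty}|r(t)|_P. \tag{18}$$
By (16), $|r|_P\le c\bar L\tau^{p+1}$. This proves the theorem for $p\ge3$.

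For $p\le2$, we estimate the terms of (17) separately. The first three derivatives of $e$ are bounded. Barbalat's lemma, applied twice modulo $V$, shows that $\operatorname{dist}(\dot e,V)$ and $\operatorname{dist}(\ddot e,V)$ tend to zero. The second-order term of $r$ is $\alpha_1\tau^2\ddot e$, so it contributes at most $cL\tau^2$ to the upper limit.

Let $V_1$ be the span of $V$ and all vectors $A(x)v$ with $x\in\mathcal X$ and $v\in V$. For such vectors, (4) gives $|\tilde A_\tau v|_P\le|v|_P$, and (16) then gives $|A(x)v|_P\le(2L/\tau+c\bar L\tau)|v|$. Choosing a fixed basis of $V_1$ among its spanning vectors, we obtain
$$|v|_P\le c(L/\tau+\bar L\tau)|v|\qquad\text{for all }v\in V_1. \tag{19}$$

We claim that the bounded coefficient of $\tau^3$ in $r(t)$ approaches $V_1$. Let $q$ be a linear functional vanishing on $V_1$, and put $\varphi=q\circ f$. Then $\varphi'(x)v=0$ for all $x\in\mathcal X$ and $v\in V$. Hence, in the interior of $\mathcal X$, each of $\varphi',\varphi'',\varphi'''$ vanishes whenever one argument lies in $V$. Integration along the segment from $x$ to $\tilde x$ gives
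$$|\varphi'(x)-\varphi'(\tilde x)|+|\varphi''(x)-\varphi''(\tilde x)|\le c\operatorname{dist}(e,V).$$
Along solutions, $qf'f'f=\varphi'(x)\ddot x$ and $qf''(f,f)=\varphi''(x)(\dot x,\dot x)$. The values of these expressions on the two solutions therefore differ by at most
$$c\big(\operatorname{dist}(e,V)+\operatorname{dist}(\dot e,V)+\operatorname{dist}(\ddot e,V)\big),$$
which tends to zero. This proves the claim.

Combining (17)–(19),
$$\kappa\tau L\le c\big(L\tau^2+\tau^3(L/\tau+\bar L\tau)+\bar L\tau^4\big).$$
For small $\tau$, the terms $L\tau^2$ are absorbed by the left side. Thus $\bar L/L\ge c\tau^{-3}$. ∎

### Proof of Prop. 1

Define
$$K_1y=\operatorname{Re}\frac{\tau^{-2}v_2-\mu\tau^{-1}v_1}{n_0(\tau)},\qquad K_2y=\frac{v_0}\tau,$$
and take $P$ from (15). For $e\in\ker C$, equations (8) and (9) give
$$e_\xi^+=K_1e_y^+=e_\xi,\qquad|e_w^+-e_w|\le c\tau|e_\xi|,\qquad|K_2e_y^+-e_w|\le c|e_\xi|,\qquad|e_y^+|\le c\tau|e|.$$
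These bounds are uniform on $\mathcal X$ for $\tau$ in any bounded interval, and $\tilde A_\tau$ is bounded on $\mathcal X$.

For statement 1, fix $\tau$ and take $\lambda=1$. Then $|\tilde A_\tau e|_P^2\le c\varepsilon|e|_P^2$ on $\ker C$. Choose $\varepsilon$ so that $c\varepsilon<\eta$, and apply Lem. 3.

For statement 2, take $\lambda=3\kappa\tau$ with $\tau$ small. Then $e_w^+-\lambda K_2e_y^+=(1-\lambda)e_w+r$ with $|r|\le c\tau|e_\xi|$. By convexity, the squared norm of this vector is at most $(1-\lambda)|e_w|^2+|r|^2/\lambda$. Hence
$$|\tilde A_\tau e|_P^2\le(1-3\kappa\tau+c\varepsilon\tau)|e|_P^2\qquad\text{on }\ker C,$$
with $c$ independent of $\varepsilon$ and $\tau$. Fix $\varepsilon$ with $c\varepsilon\le\kappa$. Lem. 3 gives a certificate with $\eta=1-\kappa\tau$, and
$$\chi(P)=O\big(1+\tau^2|K_1|^2+\tau^2|K_2|^2\big)=O\big(\tau^{-2}|n_0(\tau)|^{-2}\big).$$
The expansions of $n_0$ in Sec. IV give the stated orders. ∎
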